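# Similarity of Information and Collective Action with Many Groups and Mixed Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basak, Deb, and Kuvalekar study collective action by two groups using pure strategies. They show that more similar information raises maximal participation when the goal is hard, and lowers it when the goal is easy and an endogenous "Condition M" holds. I allow any number of groups and asymmetric, mixed equilibria. I give a condition on pivotal probabilities under which similarity never lowers maximal participation, and prove that it is necessary when group sizes are Poisson. For two groups, I replace Condition M by a necessary and sufficient condition. With Poisson sizes, a fixed threshold, and mixed strategies, I also sign the effect from primitives in two cases. If one group can reach the goal alone and signals are sufficiently decisive, similarity that makes good news less likely to be isolated lowers participation. If signals are sufficiently weak, unanimous signals are possible, and participation is interior, a strict increase in similarity lowers participation below a critical threshold and raises it above. In this second case it raises the probability of success on both sides.

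## 1. Introduction

How much of what we know about similar information and collective action depends on there being only two groups, each acting as a bloc?

Basak, Deb, and Kuvalekar (2026a), henceforth BDK, study a regime-change game in which agents want to coordinate but are tempted to free-ride. (I refer throughout to the July 2024 arXiv version.) In an *encouragement* environment, an agent is more likely to be pivotal when both groups act than when only hers does. Their Theorem 1 says that more similar information then raises maximal equilibrium participation. Their Theorem 2 gives the reverse in *discouragement* environments, under a restriction on the equilibrium set called Condition M.

Both theorems concern two groups and pure strategies. BDK obtain partial results for more groups and leave the general mixed case open. Mixing matters for easy goals: when groups are large, no pure equilibrium has any participation. The following example shows that it also matters for hard goals.

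**Example:** Two towns have independent Poisson populations with mean 2. A campaign needs four volunteers and is worth 1 or 0 with equal probability. If it is worthless, both towns see the signal $L$. Otherwise each sees $H$ with probability $1/2$. The posteriors are thus $1$ after $H$ and $1/3$ after $L$.

When expected turnout is $z$, a volunteer is pivotal with probability $\psi(z)=e^{-z}z^3/6$, which peaks at $z=3$. Since $\psi(4)>\psi(2)$, this is an encouragement environment. Let volunteering cost $\psi(3)/3$. A resident who sees $L$ then volunteers only if, given a valuable campaign, she is sure that $z=3$. Consider three increasingly similar distributions of signals for a valuable campaign.

- *Exactly one town sees $H$.* Residents can volunteer with probability $1$ after $H$ and $1/2$ after $L$. Maximal expected turnout is $3$.
- *Signals are independent.* If one town acts after $L$, the other must act at a positive rate that ignores its signal. The same then holds for the first town, so $z=3$ always. But then everyone volunteers after $H$, which gives $z=4$. Hence nobody acts after $L$, and maximal turnout is $2$.
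- *Signals are identical.* Turnout can be $4$ after $H$ and $3$ after $L$, so maximal turnout is $3.5$.

Participation first falls and then rises. So the restriction to pure strategies is not without loss in encouragement environments, contrary to a remark in BDK.

My first result identifies when similarity always helps. Theorem 1 gives a sufficient condition for any number of groups, any size and threshold distributions, and pure or mixed strategies. It contains BDK's Theorem 1. With Poisson sizes, the condition is also necessary. For $G$ groups of mean size $N$ and a required turnout of $n+1$, it reads $n\ge N/\ln\frac{G}{G-1}$ for pure strategies and $n\ge GN$ for mixed strategies.

I then ask when similarity hurts. No Poisson environment makes it always hurt, unless it has no effect at all (Proposition 1). Some restriction on information is therefore unavoidable. For two groups, Proposition 2 gives the exact restriction and contains BDK's Theorem 2.

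The remaining results need no analog of Condition M. They cover mixed strategies and any number of Poisson groups. Theorem 2 treats easy goals and decisive signals. Theorem 3 treats weak signals and interior participation. There, for a log-concave pivotal probability, the sign of the effect depends only on its curvature at the equilibrium turnout. With a fixed threshold this yields a single critical level of resilience. I apply the same analysis to the success of protests.

### 1.1 Related Literature

The model is BDK's. Their online appendix treats many Poisson groups with a fixed threshold, symmetric pure strategies, and a strong order of Meyer (1990). Basak, Deb, and Kuvalekar (2026b) characterize the similarity orders that enlarge the set of symmetric pure equilibria in coordination games, and strengthen the order to handle non-affine payoffs. They fix the class of games and characterize the order. I fix the order and characterize the games, and I claim no novelty for the order itself.

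Several tools are borrowed. The sufficiency half of Theorem 1 adapts BDK's proof, using sets that resemble the evident events of Monderer and Samet (1989). The counterexamples are built from Meyer's transformations. Proposition 2 applies the minimax theorem to incentive constraints, as in Hart and Schmeidler (1989). The linear system in Theorem 3 is familiar from Radner (1962) and Angeletos and Pavan (2007), and the uniqueness step follows Rosen (1965). Palfrey and Rosenthal (1984) study mixed equilibria of threshold games, and Poisson games are due to Myerson (1998).

## 2. A Regime-Change Game

The state is $\theta\in\{0,1\}$, with prior $\mu_0=\Pr(\theta=1)$. There are $G\ge2$ groups, whose sizes are i.i.d. with mean $N$. All agents hold the same belief about the number of other members of their own group.

Participation costs $c>0$. The regime changes if at least $\bar n+1$ agents participate, in which case everyone receives $\theta$. The *resilience* $\bar n\ge1$ has probability mass function $\phi$. Sizes and resilience are unobserved, and are independent of each other and of the state and signals.

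### 2.1 Information Structure

The members of group $g$ observe a signal $X_g$ in a finite set $\mathcal X$. Signals are exchangeable in each state. Let $Q$ be their joint distribution in state 1, and let $p$ be its marginal. Write $\mu(x)$ for the posterior after $x$, and put
$$k(x)=c/\mu(x).$$
All expectations below are conditional on $\theta=1$.

I take $p$ to have full support. Nobody acts on a signal that rules out state 1, so this matters only for the weak-signal results.

### 2.2 Strategies and Aggregate Participation

A strategy for group $g$ is a map $\sigma_g:\mathcal X\to A$, where $A=\{0,1\}$ (*pure*) or $A=[0,1]$ (*mixed*). After $x$, each member participates independently with probability $\sigma_g(x)$. Different groups may use different strategies. Expected participation in state 1 is
$$V(\sigma)=N\sum_g\sum_x p(x)\sigma_g(x).$$
Let $V_A^*(Q)$ be its maximum over Bayes Nash equilibria. The maximum exists because the equilibrium set is compact and contains $\sigma\equiv0$. I write $V^*$ for $V^*_{[0,1]}$.

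### 2.3 A Measure of Information Similarity

Comparisons hold fixed the prior and the marginals in both states, and hence $p$ and $k$. For $P\subseteq\mathcal X$, let $J_P$ be the number of groups $h\ne1$ with $X_h\in P$.

**Definition 1.** $Q$ is *more similar* than $\hat Q$, written $Q\succeq\hat Q$, if for every $P$ and every $x\in P$, the distribution of $J_P$ given $X_1=x$ under $Q$ first-order stochastically dominates that under $\hat Q$.

For $G=2$ this is BDK's concentration along the diagonal (CAD) order, and it means that $Q(x,y)\le\hat Q(x,y)$ whenever $x\neq y$. For general $G$ it is implied by Meyer's order, under which every non-unanimous profile becomes weakly less likely.

## 3. Information Similarity and Participation

### 3.1 Preliminaries

Let $\pi(t;\mathbf s)$ be an agent's probability of being pivotal when the others in her group participate with probability $t$, and the other groups do so with probabilities $\mathbf s\in[0,1]^{G-1}$. Put
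$$U_g(x)=E_Q\big[\pi\big(\sigma_g(x);(\sigma_h(X_h))_{h\ne g}\big)\,\big|\,X_g=x\big].$$
The gain from participating is $\mu(x)U_g(x)-c$. So $\sigma$ is an equilibrium exactly when, for all $g$ and $x$,
$$\sigma_g(x)>0\ \Longrightarrow\ U_g(x)\ge k(x),\tag{IC:P}$$
$$\sigma_g(x)<1\ \Longrightarrow\ U_g(x)\le k(x).\tag{IC:NP}$$
Let $\Lambda_i$ be the value of $\pi$ when her group and $i-1$ others participate fully and the rest abstain.

With Poisson sizes, $\pi(t;\mathbf s)=\lambda(t+\sum_h s_h)$, where
$$\lambda(s)=\sum_{n\ge1}\phi(n)\,\psi(n,Ns),\qquad \psi(n,z)=\frac{e^{-z}z^n}{n!}.$$
The function $\lambda$ is entire, $\lambda(0)=0$, and $0<\lambda(s)\le1$ for $s>0$.

### 3.2 Encouragement Environment

**Definition 2.** Condition $(E_A)$ holds if, for each $i=1,\dots,G$, we have $\pi(t;\mathbf s)\le\Lambda_i$ for all $t\in A$ and all $\mathbf s\in A^{G-1}$ with at most $i-1$ nonzero entries.

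For two groups and pure strategies, this is the weak form of BDK's encouragement inequality together with their maintained Assumption 1. With Poisson sizes it becomes
$$\text{pure: }\ \lambda(1)\le\dots\le\lambda(G);\qquad\text{mixed: }\ \lambda(i)=\max_{[0,i]}\lambda\ \text{ for } i=1,\dots,G.$$
The mixed condition does not ask that $\lambda$ be monotone between integers.

**Theorem 1.** *Let $G\ge2$, and let strategies be pure or mixed.*

1. *Under $(E_A)$, there is a pointwise greatest equilibrium. It is pure and symmetric, and it rises weakly with similarity. In particular, $Q\succeq\hat Q$ implies $V_A^*(Q)\ge V_A^*(\hat Q)$.*
2. *Suppose sizes are Poisson and $\phi$ is arbitrary. If $(E_A)$ fails, there are a cost, a prior, and information structures with at most four signals such that $Q\succeq\hat Q$ and $V_A^*(Q)<V_A^*(\hat Q)$.*

All proofs are in the appendix. For part 1, any equilibrium can be rounded up to full participation on the signals it uses without weakening any participant's incentive. Part 2 is harder, because destroying one equilibrium is not enough. Every other equilibrium with as much participation, symmetric or not, must be ruled out as well.

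With Poisson sizes and $\bar n=n$ fixed, $\lambda$ is single-peaked at $n/N$, and $\lambda(i)/\lambda(i-1)=e^{-N}(i/(i-1))^n$. Similarity therefore always helps if and only if
$$n\ge \frac{N}{\ln\frac{G}{G-1}}\quad\text{(pure)},\qquad\qquad n\ge GN\quad\text{(mixed)}.$$
For two groups, BDK's conclusion fails to extend to mixed strategies throughout the range $N/\ln2<n<2N$.

### 3.3 Discouragement Environment

Theorem 1 has no mirror image. Let $\bar\lambda$ be the maximum of $\lambda$ over $\{0,\dots,G\}$ in the pure case and over $[0,G]$ in the mixed case.

**Proposition 1.** *Let sizes be Poisson. If $\lambda(1)=\dots=\lambda(G)=\bar\lambda$, similarity has no effect on $V_A^*$. Otherwise there are a cost, a prior, and information structures with $Q\succeq\hat Q$ and $V_A^*(Q)>V_A^*(\hat Q)$.*

For two groups, one can say exactly which information structures avoid this. Given $\sigma$, let $W(\sigma)$ be the set of arrays $w_g(x)\in[-1,1]$ that are nonnegative where $\sigma_g(x)=1$ and nonpositive where $\sigma_g(x)=0$. Put
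$$F_w(x,y)=\sum_{g=1,2}w_g(x)\big[\pi(\sigma_g(x);\sigma_{-g}(y))-k(x)\big].$$
Say that $\hat Q$ *blocks* $\sigma$ if, for some $w\in W(\sigma)$,
$$\sum_{x,y}\hat Q(x,y)\max\big\{F_w(x,y)+F_w(y,x),\ F_w(x,x)+F_w(y,y)\big\}<0.\tag{1}$$

**Proposition 2.** *Let $G=2$, with any size distribution and either $A$. Then $V_A^*(Q)\le V_A^*(\hat Q)$ for all $Q\succeq\hat Q$ if and only if $\hat Q$ blocks every $A$-valued profile $\sigma$ with $V(\sigma)>V_A^*(\hat Q)$. For pure strategies and $\Lambda_1>\Lambda_2$, Condition M implies this condition, but not conversely.*

Condition M looks for a single violated constraint that similarity cannot repair. Inequality (1) also recognizes that repairing one constraint may break another.

The next result uses primitives alone. Let sizes be Poisson and let $\bar n=n$ be fixed. Nobody ever acts on a signal outside
$$R=\{x:k(x)\le\psi(n,n)\},$$
which I take to be nonempty. For $x\in R$, let
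$$d_Q(x)=Q(J_R=0\mid X_1=x)$$
be the probability that a group with good news is the only one. Similarity weakly lowers $d_Q(x)$. Define
$$\Delta=\min_{x\in R}\big[d_{\hat Q}(x)-d_Q(x)\big],\qquad p_{\min}=\min_{x\in R}p(x).$$

**Theorem 2.** *Let $G\ge2$, with Poisson sizes, mixed strategies, and fixed resilience $n\le N$. Suppose $\Delta>0$, and put $B=16G^2p_{\min}^{-2}\ln(1/\Delta)$. If*
$$k(x)\le d_{\hat Q}(x)\,\psi\big(n,\max\{n,B\}\big)\quad\text{for all }x\in R,\tag{2}$$
*then $V^*(Q)<V^*(\hat Q)$, unless both equal the upper bound $GNp(R)$.*

Condition (2) says that signals are decisive. When $n\ge B$, it asks only that a group with good news could justify acting by the chance of being alone. For smaller $n$ it asks for a lower cost. The proof shows that a high-turnout equilibrium overshoots the threshold whenever two groups act. Incentives then come almost entirely from the event of being alone, which similarity makes rarer.

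Condition (2) does not involve $N$. The theorem therefore applies when $N$ is so large that every pure equilibrium has zero participation.

### 3.4 Encouragement, Discouragement, and Resilience

Weak signals give a two-sided result. Fix $c$, $\mu_0$, $Q$, and $\hat Q$, and let the state-0 marginal approach $p$. Put
$$k_0=c/\mu_0,\qquad \xi(x)=k(x)-k_0.$$
Bayes' rule gives $\sum_x p(x)\xi(x)=0$, and signals are weak when $\xi$ is small.

**Assumption W.**

1. Sizes are Poisson, strategies are mixed, and $\lambda$ is log-concave on $(0,\infty)$.
2. $\lambda(G)<k_0<\max_{[0,G]}\lambda$.
3. Each unanimous profile $(x,\dots,x)$ has positive probability under $Q$ and $\hat Q$.
4. $\operatorname{Cov}_Q(h(X_1),h(X_2))>\operatorname{Cov}_{\hat Q}(h(X_1),h(X_2))$ for every nonconstant $h:\mathcal X\to\mathbb R$.

Log-concavity holds for any fixed resilience. Part 2 makes maximal participation interior at the prior. Part 4 is a strict increase in similarity that involves only pairs of groups and does not require $Q\succeq\hat Q$. It holds if each disagreement $(X_1,X_2)=(x,y)$ becomes less likely by some $\alpha_{xy}>0$, because the covariance then rises by $\sum_{\{x,y\}}\alpha_{xy}(h(x)-h(y))^2$.

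Let $\ell$ be the largest solution of $\lambda(\ell)=k_0$ in $[0,G]$. Parts 1 and 2 give $\lambda'(\ell)<0$. With $\langle\cdot,\cdot\rangle$ the inner product of $L^2(p)$, define
$$(T_Qh)(x)=h(x)+(G-1)E_Q[h(X_2)\mid X_1=x],\qquad v(Q)=\frac{G\,\langle\xi,T_Q^{-1}\xi\rangle}{\lambda'(\ell)^2}.$$
The proof shows that $T_Q$ is invertible.

**Theorem 3.** *Let $G\ge2$ and let Assumption W hold. As $\xi\to0$,*
$$V^*(Q)=N\ell+\frac{N\lambda''(\ell)}{2|\lambda'(\ell)|}\,v(Q)+O(\|\xi\|^3),\tag{3}$$
*and likewise for $\hat Q$. For all sufficiently small $\xi\ne0$,*

1. *if $\lambda''(\ell)<0$, then $V^*(Q)>V^*(\hat Q)$;*
2. *if $\lambda''(\ell)>0$, then $V^*(Q)<V^*(\hat Q)$.*

To leading order, $v(Q)$ is the variance of $\sum_g\sigma_g(X_g)$. With more similar signals, a group with good news expects the others to turn out, so it responds less to its own signal. This response is strong enough that the variance *falls*. Indifference fixes the average pivotal probability at $k_0$, so the mean must adjust, in a direction set by the curvature of $\lambda$. The main step of the proof shows that groups cannot achieve higher participation by using their signals as a correlating device.

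**Corollary 1.** *Let Assumption W hold with fixed resilience $n$, and put $\chi_n=\psi(n,n+\sqrt n)$. For all sufficiently small $\xi\neq0$, similarity strictly lowers maximal participation if $c/\mu_0<\chi_n$ and strictly raises it if $c/\mu_0>\chi_n$. The sequence $\chi_n$ is strictly decreasing, and $\chi_n\sim(2\pi e n)^{-1/2}$.*

Thus BDK's contrast between weak and resilient regimes holds here for any number of groups. The dividing resilience is approximately $\mu_0^2/(2\pi e c^2)$ when $c/\mu_0$ is small. It depends on neither $N$ nor $G$.

## 4. Application: Success of Mass Protests

BDK show, for symmetric pure strategies and under an analog of Condition M, that similarity makes success less likely against weak regimes. With mixing and weak signals, the conclusion is different.

**Proposition 3.** *Let Assumption W hold with fixed resilience. For all sufficiently small $\xi\ne0$, the probability of regime change in state 1 is strictly higher in every maximal-participation equilibrium under $Q$ than in every such equilibrium under $\hat Q$.*

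Against a weak regime, similarity therefore produces protests that are smaller on average but more likely to succeed. Lower turnout need not indicate a weaker movement.

## 5. Discussion

**Non-Poisson sizes:** Part 1 of Theorem 1 and Proposition 2 allow any size distribution. The other results use the Poisson assumption. I do not know whether $(E_A)$ is necessary without it.

**Intermediate signals:** Theorem 3 is local, and Theorem 2 needs decisive signals. I give no general sign between these cases when $(E_A)$ fails. Theorem 1 and Proposition 1 show that both signs occur in every such Poisson environment.

## References

Angeletos, G.-M., and A. Pavan (2007). Efficient use of information and social value of information. *Econometrica* 75.

Basak, D., J. Deb, and A. Kuvalekar (2026a). Similarity of information and collective action. *American Economic Review* 116(4), 1189–1233. arXiv:2407.14773.

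Basak, D., J. Deb, and A. Kuvalekar (2026b). Similarity of information in games. arXiv:2603.28190.

Hart, S., and D. Schmeidler (1989). Existence of correlated equilibria. *Mathematics of Operations Research* 14.

Meyer, M. (1990). Interdependence in multivariate distributions. Discussion paper, Nuffield College.

Monderer, D., and D. Samet (1989). Approximating common knowledge with common beliefs. *Games and Economic Behavior* 1.

Myerson, R. (1998). Population uncertainty and Poisson games. *International Journal of Game Theory* 27.

Palfrey, T., and H. Rosenthal (1984). Participation and the provision of discrete public goods. *Journal of Public Economics* 24.

Radner, R. (1962). Team decision problems. *Annals of Mathematical Statistics* 33.

Rosen, J. B. (1965). Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica* 33.

## A. Appendix: Proofs

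### A.1 Proof of Theorem 1, part 1

Condition $(E_A)$ gives $\Lambda_1\le\dots\le\Lambda_G$. Call $P\subseteq\mathcal X$ *self-sustaining* if
$$E_Q[\Lambda_{1+J_P}\mid X_1=x]\ge k(x)\quad\text{for all }x\in P.$$
The left side increases with $P$. So the union $P^*$ of all self-sustaining sets is self-sustaining.

If no group acts outside $P$, then $(E_A)$ and exchangeability give
$$U_g(x)\le E_Q[\Lambda_{1+J_P}\mid X_1=x]\quad\text{for all }g,x.\tag{4}$$
Given an equilibrium, let $P$ be the set of signals on which some group acts with positive probability. By (IC:P) and (4), $P$ is self-sustaining. Hence $P\subseteq P^*$.

The profile in which every group acts fully on $P^*$ and abstains elsewhere satisfies (IC:P). If (IC:NP) failed at some $x\notin P^*$, then (4) would make $P^*\cup\{x\}$ self-sustaining, which is impossible. This profile is therefore the greatest equilibrium.

Finally, since $\Lambda_i$ is nondecreasing, a set that is self-sustaining under $\hat Q$ remains so under any $Q\succeq\hat Q$. ∎

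### A.2 A construction

The counterexamples use Poisson sizes, two signals $H$ and $L$, and one or two *test signals*.

**Patterns.** A pattern $\omega$ is a multiset of $G$ signals. Exponents denote multiplicities, and $n_z(\omega)$ is the multiplicity of $z$. Nonnegative weights $a_\omega$ define an exchangeable distribution: draw a pattern with probability proportional to its weight, and order it uniformly at random. Then $p(z)$ is proportional to
$$m(z)=\sum_\omega a_\omega n_z(\omega).$$
Given $X_g=z$, pattern $\omega$ has probability $a_\omega n_z(\omega)/m(z)$.

**Merging.** To *merge* weight $\alpha$ of $\omega$, remove that weight and add $\alpha n_z(\omega)/G$ to $[z^G]$ for each $z$. This preserves $m$. Given any own signal, it moves probability only to unanimity, so it increases similarity.

**Posteriors.** Any positive function $k$ can be realized. Choose $c<\min k$, and set $\mu=c/k$ and $1/\mu_0=\sum_zp(z)/\mu(z)$. In state 0, draw signals independently with probabilities proportional to $p(z)(1/\mu(z)-1)$.

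**Anchoring.** In each example, set $k(L)=2$ and $0<k(H)<\min_{[1/2,G]}\lambda$. Add the pattern $[L^G]$ with weight 1. Add $[H^G]$ with enough weight that $m(H)$ exceeds $2G$ times the sum of $m$ over test signals.

Call a profile *anchored* if every group acts fully on $H$ and abstains on $L$. Abstaining on $L$ is dominant, and $\sigma_g(H)\ge1/2$ implies $U_g(H)>k(H)$. Two facts follow.

- An anchored profile is an equilibrium if and only if the constraints at the test signals hold.
- An equilibrium that is not anchored has $\sigma_g(H)<1/2$ for some $g$. It therefore has lower participation than every anchored profile.

So it suffices to compare anchored profiles.

### A.3 Proof of Theorem 1, part 2: pure strategies

Choose $r\in\{2,\dots,G\}$ with $\lambda(r-1)>\lambda(r)$. Let
$$\delta=\frac{\lambda(1)}4,\qquad 0<\varepsilon<2\delta\,\frac{\lambda(r-1)-\lambda(r)}{G-1}.$$
Under $\hat Q$, give weights $1$, $\delta$, and $\varepsilon$ to
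$$[x,L^{G-1}],\qquad[x^2,H^{r-2},L^{G-r}],\qquad[x,H^{r-2},L^{G-r+1}],$$
adding weights if patterns coincide. Obtain $Q$ by merging weight $\varepsilon$ of the third pattern.

Suppose exactly $i$ groups act on $x$. Under $\hat Q$, each of them has $m(x)U_g(x)$ equal to
$$y(i)=\lambda(1)+2\delta\,\frac{(i-1)\lambda(r)+(G-i)\lambda(r-1)}{G-1}+\varepsilon\lambda(r-1).$$
Every other group has $m(x)U_g(x)\le2\delta+\varepsilon<\lambda(1)$. Set $m(x)k(x)=y(r)$. Then $i=r$ is an equilibrium under $\hat Q$.

Under $Q$, the value $y(i)$ becomes $y(i)+\varepsilon[\lambda(i)-\lambda(r-1)]$. For $i=r$ this is below $y(r)$. For $i>r$ it is also below $y(r)$, because $y(i)+\varepsilon<y(r)$. So fewer than $r$ groups act on $x$ in any anchored equilibrium under $Q$. ∎

### A.4 Proof of Theorem 1, part 2: mixed strategies

**Step 1: Two participation rates.** Let $j+1$ be the smallest $i\ge1$ with $\lambda(i)<\max_{[0,i]}\lambda$. Put $f(a)=\lambda(j+a)$ for $a\in[0,1]$. Since $\lambda\le\lambda(j)$ on $[0,j]$, we have $f(1)<\max f$. By analyticity, the set $Z$ of maximizers of $f$ is finite. Let $t=\max Z<1$.

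Choose $u\in(t,1)$ so close to $t$ that:

- (a) $f'(u)<0$, and $f<f(u)$ on $(u,1]$;
- (b) $\lambda(Gu)\ne f(u)$, with $\lambda(Gu)<f(u)$ if $t=0$;
- (c) $\lambda$ is strictly monotone on $[Gt,Gu]$.

Properties (a) and (c) hold near $t$ because the zeros of $\lambda'$ are isolated and $t$ is the last maximizer.

For (b), the entire function $a\mapsto\lambda(Ga)-\lambda(j+a)$ is not identically zero. If $j\ge1$, it is nonzero at $0$. If $j=0$, its vanishing would give $\lambda(a)=\lim_i\lambda(a/G^i)=0$. Its zeros are therefore isolated. The last clause of (b) holds because $\lambda(0)=0<\max f$.

Put $s=t+(G-1)u$, so that $Gt<s<Gu$.

**Step 2: The distribution $\hat Q$.** Give weights $1$, $1$, and $\delta$ to
$$\omega_x=[x,H^j,L^{G-1-j}],\qquad\omega_y=[y,H^j,L^{G-1-j}],\qquad\omega=[x,y^{G-1}].$$
Set
$$m(x)k(x)=f(t)+\delta\lambda(s),\qquad m(y)k(y)=f(u)+(G-1)\delta\lambda(s).$$
If every group plays $t$ on $x$ and $u$ on $y$, agents are indifferent at both signals. This anchored profile is an equilibrium under $\hat Q$.

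I define $Q$ in two cases below. Suppose that, along a sequence $\delta\to0$, $Q$ has an equilibrium with at least as much participation. It is anchored. Write $t_g^\delta$ and $u_g^\delta$ for its actions on $x$ and $y$, and pass to a subsequence with limits $t_g$ and $u_g$. Since $m(x),m(y)\to1$,
$$\sum_g(t_g+u_g)\ge G(t+u).\tag{5}$$
In both cases $m(x)U_g(x)=f(t_g^\delta)+O(\delta)$. So (IC:P) gives $t_g\in Z\cup\{0\}$, and in particular $t_g\le t$. It remains to reach a contradiction.

**Step 3: The case where $t>0$ and $\lambda$ increases on $[Gt,Gu]$.** Obtain $Q$ by merging all of $\omega$. If $u_g>0$, then (IC:P) gives $f(u_g)\ge f(u)$. So $u_g\le u$ by (a), and (5) forces $t_g=t$ for all $g$.

For small $\delta$, (IC:P) at $x$ reads
$$f(t_g^\delta)+\delta\lambda\Big(\sum_ht_h^\delta\Big)\ge f(t)+\delta\lambda(s).$$
Since $f(t_g^\delta)\le f(t)$, we may drop the $f$ terms, divide by $\delta$, and take limits. This gives $\lambda(Gt)\ge\lambda(s)$, a contradiction.

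**Step 4: The remaining case.** Choose $\eta>0$ so small that:

- no point of $Z\cup\{0\}$ lies in $[t-G\eta,t)$;
- $[u-G\eta,u+\eta]\subset(0,1)$, and $f$ is strictly decreasing there;
- $\lambda-f(u)$ has a constant strict sign on $[Gu,Gu+G\eta]$;
- $s+G\eta\le Gu$.

By (a), there is $\varepsilon\in(0,1)$ with $(1-\varepsilon)f+\varepsilon<f(u)$ on $[u+\eta,1]$. Obtain $Q$ by merging weight $\varepsilon$ of $\omega_y$. Neither $\eta$ nor $\varepsilon$ depends on $\delta$.

In the limit, $u_g>0$ implies
$$(1-\varepsilon)f(u_g)+\varepsilon\lambda\Big(\sum_hu_h\Big)\ge f(u),\tag{6}$$
with equality if also $u_g<1$. Hence $u_g\le u+\eta$ for all $g$. Then (5) gives $t_g\ge t-G\eta$, so $t_g=t$.

It follows that $\sum_hu_h\in[Gu,Gu+G\eta]$ and $u_g\in[u-G\eta,u+\eta]$. Thus (6) holds with equality for every $g$.

If $\lambda(Gu)<f(u)$, this equality gives $f(u_g)>f(u)$. So $u_g<u$ for all $g$, contradicting (5).

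If $\lambda(Gu)>f(u)$, it gives $u_g>u$ for all $g$. By (b) we have $t>0$, so in the present case $\lambda$ strictly decreases on $[Gt,Gu]$. For small $\delta$, (IC:P) at $x$ reads
$$f(t_g^\delta)+\delta\lambda\Big(t_g^\delta+\sum_{h\ne g}u_h^\delta\Big)\ge f(t)+\delta\lambda(s).$$
As in Step 3, this yields $\lambda(t+\sum_{h\ne g}u_h)\ge\lambda(s)$. But $s<t+\sum_{h\ne g}u_h\le Gu$, a contradiction. ∎

### A.5 Proof of Proposition 1

If $\lambda(1)=\dots=\lambda(G)=\bar\lambda$, then $(E_A)$ holds. Section A.1 gives $P^*=\{x:k(x)\le\bar\lambda\}$ for every $Q$.

Otherwise, let $\hat Q$ give weight 1 to each pattern $[x,H^i,L^{G-1-i}]$, $i=0,\dots,G-1$. Obtain $Q$ by merging all of them, and set $k(x)=\bar\lambda$. Let $s^*>0$ be the largest sum of $G$ elements of $A$ with $\lambda(s^*)=\bar\lambda$. Under $Q$, any anchored profile with $\sum_g\sigma_g(x)=s^*$ is an equilibrium.

In an anchored equilibrium under $\hat Q$, $t_g=\sigma_g(x)>0$ requires $\lambda(t_g+i)=\bar\lambda$ for all $i=0,\dots,G-1$. Hence $t_g<1$, and $s^*\ge t_g+G-1>Gt_g$. The inequality $Gt_g<s^*$ also holds if $t_g=0$. So $\sum_gt_g<s^*$. ∎

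### A.6 Proof of Proposition 2

By exchangeability,
$$\Gamma(Q,w):=\sum_{x,y}Q(x,y)F_w(x,y)=\sum_{g,x}p(x)w_g(x)\,[U_g(x)-k(x)].$$
So $\sigma$ is an equilibrium under $Q$ if and only if $\min_{w\in W(\sigma)}\Gamma(Q,w)\ge0$.

Each $Q\succeq\hat Q$ is obtained by choosing, separately for every pair $x\ne y$, a mass in $[0,\hat Q(x,y)]$. This mass is removed from each of $(x,y)$ and $(y,x)$ and added to each of $(x,x)$ and $(y,y)$. Hence $\max_{Q\succeq\hat Q}\Gamma(Q,w)$ is half the left side of (1).

The function $\Gamma$ is bilinear on a product of polytopes. By the minimax theorem, $\sigma$ is an equilibrium under some $Q\succeq\hat Q$ exactly when it is not blocked. This proves the equivalence.

Now let strategies be pure and $\Lambda_1>\Lambda_2$. Condition M says that every profile with $V(\sigma)>V_A^*(\hat Q)$ has one of the following defects under $\hat Q$, for some $g$ and $x$:

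- (M1) both groups act on $x$, and (IC:P) fails for $g$;
- (M2) only the other group acts on $x$, and (IC:NP) fails for $g$.

Take $w_g(x)=1$ in the first case and $w_g(x)=-1$ in the second, with all other entries zero. In both cases $F_w(x,x)\le F_w(x,y)$ for every $y$. The left side of (1) then equals $2\Gamma(\hat Q,w)<0$.

To see that the converse fails, take two signals with $k(H)\le\Lambda_2$ and $k(L)>1$. The maximal equilibrium has both groups acting on $H$ only. Any larger profile has $\sigma_g(L)=1$ for some $g$, and is blocked by the single weight $w_g(L)=1$. Yet the larger profile with participation sets $(\{H,L\},\{H\})$ has neither defect. ∎

### A.7 Proof of Theorem 2

Write $z_g(x)=N\sigma_g(x)$ and $\psi(z)=\psi(n,z)$, which is strictly decreasing for $z\ge n$. Actions outside $R$ are zero. By (2), for each $x\in R$ there is $b_x\ge\max\{n,B\}$ with
$$d_{\hat Q}(x)\,\psi(b_x)=k(x).$$
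Put $b=\min_xb_x$, $\hat z_x=\min\{N,b_x\}$, and $\hat V=G\sum_{x\in R}p(x)\hat z_x$.

**Step 1: $V^*(\hat Q)\ge\hat V$.** Consider symmetric profiles $z$ in the box $\prod_{x\in R}[\hat z_x,N]$. Map $z$ to the projection of $z+U-k$ onto the box, with $U$ computed at $z$ under $\hat Q$. Brouwer's theorem gives a fixed point.

At the fixed point, $z(x)<N$ implies $U(x)\le k(x)$, and $z(x)>\hat z_x$ implies $U(x)\ge k(x)$. If $z(x)=\hat z_x$, then $U(x)\ge d_{\hat Q}(x)\psi(\hat z_x)\ge k(x)$, because $n\le\hat z_x\le b_x$. So the fixed point is an equilibrium.

If $N\le b$, then $\hat V=GNp(R)$ and the theorem follows. Assume from now on that $N>b$, so that every $\hat z_x\ge b$.

**Step 2: A tail bound.** Let $\varepsilon=p_{\min}/(2G)$. For $z\ge b$,
$$\ln\frac{\psi(z+\varepsilon b)}{\psi(z)}=n\ln\Big(1+\frac{\varepsilon b}{z}\Big)-\varepsilon b\le b\,[\ln(1+\varepsilon)-\varepsilon]<-\frac{b\varepsilon^2}{4}\le\ln\Delta.$$
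Therefore
$$\psi(b_x+\varepsilon b)<\Delta\,\psi(b_x)\le k(x)\quad\text{for all }x\in R.\tag{7}$$

**Step 3: $V^*(Q)<\hat V$.** Suppose an equilibrium under $Q$ has $V\ge\hat V$.

If $z_g(x)\ge b_x+\varepsilon b$, then (7) gives $U_g(x)<k(x)$, violating (IC:P). Hence $z_g(x)\le\hat z_x+\varepsilon b$ for all $g$ and $x\in R$.

Since $\sum_{g}\sum_{x\in R}p(x)[z_g(x)-\hat z_x]\ge0$, each term of this sum is at least $-G\varepsilon b$. Thus
$$z_g(x)\ge\hat z_x-b/2\ge b/2\ge\varepsilon b\quad\text{for all }g\text{ and }x\in R.$$
Every other group with a signal in $R$ therefore adds at least $\varepsilon b$ to expected turnout. If $z_g(x)\ge b_x$, then (7) gives
$$U_g(x)\le d_Q(x)\psi(b_x)+\psi(b_x+\varepsilon b)<[d_Q(x)+\Delta]\,\psi(b_x)\le k(x),$$
which again violates (IC:P).

So $z_g(x)<b_x$ throughout. Hence $z_g(x)\le\hat z_x$, with strict inequality at any signal where $b_x=b$. This gives $V<\hat V$, a contradiction. ∎

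### A.8 Proof of Theorem 3

Write $S=\sum_g\sigma_g(X_g)$, so that $V=N\,E[S]$. The incentive constraints imply that an equilibrium $\sigma$ satisfies, for every profile $\tau$,
$$\sum_gE\big[(\sigma_g(X_g)-\tau_g(X_g))\,(\lambda(S)-k(X_g))\big]\ge0.\tag{8}$$
Steps 1–3 apply equally to $Q$ and $\hat Q$.

**Step 1: An interior equilibrium.** The operator $T_Q$ is self-adjoint, and
$$G\langle h,T_Qh\rangle=E\Big[\Big(\sum_gh(X_g)\Big)^2\Big].\tag{9}$$
By part 3 of Assumption W, it is positive definite.

For symmetric profiles, consider the equations $E[\lambda(S)\mid X_1=x]=k_0+\xi(x)$. At $\xi=0$ they are solved by $\sigma\equiv\ell/G\in(0,1)$. The derivative of the left side there is $\lambda'(\ell)T_Q$. For small $\xi$, the inverse function theorem gives an interior solution
$$\tilde\sigma=\frac\ell G+\frac{T_Q^{-1}\xi}{\lambda'(\ell)}+O(\|\xi\|^2).$$
This is an equilibrium. By (9), its total $\tilde S$ satisfies
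$$E[(\tilde S-\ell)^2]=v(Q)+O(\|\xi\|^3).\tag{10}$$
Since $\xi$ has mean zero, $E[\lambda(\tilde S)]=\lambda(\ell)$. A second-order expansion of $\lambda$ then gives
$$E[\tilde S-\ell]=\frac{\lambda''(\ell)}{2|\lambda'(\ell)|}\,v(Q)+O(\|\xi\|^3).\tag{11}$$

**Step 2: At $\xi=0$, every equilibrium with $E[S]\ge\ell$ has $S=\ell$ almost surely.** Let $\gamma=-\lambda'(\ell)/k_0>0$. Log-concavity gives $\lambda(s)/k_0\le e^{-\gamma(s-\ell)}$ for all $s\ge0$. For $s_0\in[0,G]$, taking $\tau\equiv s_0/G$ in (8) gives
$$E\big[(S-s_0)\lambda(S)/k_0\big]\ge E[S-s_0].\tag{12}$$

Suppose $\gamma\ell\ge1$. Take $s_0=\ell-1/\gamma$ and put $a=\gamma(S-\ell)$. Then (12) gives
$$E\big[(1+a)\lambda(S)/k_0\big]\ge1+E[a]\ge1.$$
The integrand on the left is at most $\max\{0,(1+a)e^{-a}\}$. This is at most 1, with equality only at $a=0$. So $S=\ell$ almost surely.

Suppose instead that $\beta=\gamma\ell<1$. Take $s_0=0$ and put $r=S/\ell$. Since $e^{r-1}\ge r$, inequality (12) and Jensen's inequality give
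$$E[r]\le E\big[re^{-\beta(r-1)}\big]\le E\big[r^{1-\beta}\big]\le(E[r])^{1-\beta}.$$
As $E[r]\ge1$, we must have $E[r]=1$ and equality throughout. Strict concavity gives $r=1$ almost surely.

**Step 3: Every maximal equilibrium has total $\tilde S$.** Let $I$ be an open interval around $\ell$ on which $\lambda$ is strictly decreasing.

Take any sequence $\xi\to0$ and corresponding maximal equilibria. They satisfy $E[S]\ge E[\tilde S]\to\ell$. The incentive constraints are preserved in the limit, so every limit point is an equilibrium at $\xi=0$ with $E[S]\ge\ell$. By Step 2, its total is $\ell$ almost surely.

There are finitely many signal profiles. So for all small $\xi$, every maximal equilibrium $\sigma$ has $S\in I$ almost surely. The same holds for $\tilde S$.

Apply (8) to $\sigma$ with $\tau=\tilde\sigma$, and to $\tilde\sigma$ with $\tau=\sigma$. Adding the two inequalities gives
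$$E\big[(S-\tilde S)(\lambda(S)-\lambda(\tilde S))\big]\ge0.$$
Since $\lambda$ is strictly decreasing on $I$, we have $S=\tilde S$ almost surely. Equation (3) now follows from (11).

**Step 4: Comparison.** The operators $T_Q$ and $T_{\hat Q}$ are self-adjoint and map constants to constants, so they preserve the subspace of mean-zero functions. On that subspace, $T_Q-T_{\hat Q}$ is positive definite by part 4 of Assumption W.

Inversion reverses the order of positive definite operators, so $T_{\hat Q}^{-1}-T_Q^{-1}$ is also positive definite there. Hence, for some $\kappa>0$ independent of $\xi$,
$$v(\hat Q)-v(Q)\ge\kappa\|\xi\|^2.\tag{13}$$
Together with (3), this proves both comparisons. ∎

### A.9 Proof of Corollary 1

We have $\partial_z^2\psi(n,z)=\psi(n,z)\,[(z-n)^2-n]/z^2$ and $N\ell>n$. So $\lambda''(\ell)$ has the sign of $N\ell-(n+\sqrt n)$, which is the sign of $\chi_n-k_0$. The comparisons follow from Theorem 3.

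Next,
$$\ln\chi_n=\ln\psi(n,n)-\int_0^1\frac{y\,dy}{1+y/\sqrt n}.$$
The integral increases with $n$, and $\psi(n+1,n+1)=\psi(n,n+1)<\psi(n,n)$. So $\chi_n$ is strictly decreasing. The integral tends to $1/2$, and Stirling's formula gives the asymptotic expression. ∎

### A.10 Proof of Proposition 3

Given $S=s$, the regime changes with probability $\Phi(s)=\sum_{i>n}\psi(i,Ns)$, and $\Phi'=N\lambda$. By Step 3 of Section A.8, every maximal equilibrium has total $\tilde S$. Expanding $\Phi$ and using (10) and (11),
$$E[\Phi(\tilde S)]=\Phi(\ell)+\frac{N\,[\lambda(\ell)\lambda''(\ell)-\lambda'(\ell)^2]}{2|\lambda'(\ell)|}\,v(Q)+O(\|\xi\|^3).$$
The bracket equals $\lambda(\ell)^2(\ln\lambda)''(\ell)=-n\lambda(\ell)^2/\ell^2$, which is negative. The result follows from (13). ∎
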